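\documentclass{amsart}
\usepackage{amsmath,amssymb,enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\id}{\mathrm{id}}
\newcommand{\bz}{\boldsymbol z}
\newcommand{\dd}{\mathrm d}
\renewcommand{\epsilon}{\varepsilon}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{Subset training of FineMorphs: trading control points for dummy dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In subset training, the diffeomorphic module of a FineMorphs model is driven by kernels attached to only $N_S$ of the $N$ training points. The effect of this restriction is analyzed for the continuous-time affine-diffeomorphic-affine model with inner dimension $d$, bounded distinct predictors, and bounded scalar responses. For a class of radial kernels containing the Gaussian and the Mat\'ern kernels of order greater than one, a single control point interpolates every dataset when $d\ge2$, although its flows preserve a volume. With one control point, the worst-case cost on a one-dimensional grid is at least of order $N$, whatever $d$ is. With two control points a fixed distance apart, polynomially separated predictors, and fixed $d\ge4$, the cost is $O(N^{2/(d-3)}\log^{10}N)$. For the half-integer Mat\'ern kernels in the class, including that of FineMorphs, fitting random signs costs at least a constant times $(N/N_S)^{2/(d+3)}$ when $N/N_S$ is large. For these kernels and any fixed $N_S\ge2$, dummy dimensions therefore keep reducing the cost by powers of $N$, even for scalar predictors.
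\end{abstract}

\maketitle

\section{Introduction}

We study how two features of the FineMorphs regression model of Lohr and Younes (2023) interact. \emph{Subset training} saves computation by building the velocity field from a few of the training points. \emph{Dummy dimensions} enlarge the space in which the data are deformed. We ask how small the subset can be, and whether dummy dimensions can make up for a small subset.

Recall that kernel regression with $N_S$ fixed centers has only $N_S$ degrees of freedom. In FineMorphs the centers, or \emph{control points}, travel with the flow. When they follow a closed path, the other points generally do not return to where they started. The expressive power of the model comes from these residual motions.

Control points are common in shape analysis (Younes, 2012; Durrleman et al., 2013). Younes (2020) proposed them for learning and left their sub-optimality for later study. Chukwuemeka and Mang (2026) report almost no loss of accuracy from such a reduction, and list its limits as an open question. Extra coordinates are known to remove topological obstructions (Dupont et al., 2019; Younes, 2020). For a scalar response, one extra coordinate is enough for that purpose.

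Several papers show that a few vector fields can steer arbitrarily many points. Cuchiero et al.\ (2020) use five fields and Grong and Vega-Molino (2024) use two, designed for the purpose. The closest result is that of Agrachev and Sarychev (2022) for the system $\partial_tx=e^{-|x|^2/2}a+b$ with independent controls $a,b\in\R^d$. A single Gaussian control point, seen in its own frame, is the subsystem $b=-a$, which has half as many controls and a conservation law. Agrachev and Kazandjian (2026) study control of volume-preserving flows. In fluid mechanics, Dorsz and Glass (2022) steer any number of point vortices with one vortex, and Zoppello et al.\ (2024) steer one or two passive particles with an active one. Cheng et al.\ (2026) express the time needed by a flow model as a sub-Finsler distance. We know of no earlier bounds on the interpolation cost of subset training in terms of $N$, $N_S$, and $d$.

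In this paper we prove three results for the continuous-time model, under the assumptions of Section~\ref{sec:model}. First, one control point can carry any finite configuration to any other when $d\ge2$. Second, a second control point removes the volume constraint obeyed by the first. Third, two control points cost $N^{2/(d+O(1))}$ in the worst case, for half-integer Mat\'ern kernels, $d\ge4$, and suitably separated predictors. With one control point, the worst-case cost on a one-dimensional grid stays at least linear in $N$ for every $d$.

The proofs borrow several known devices. Selecting a region by rotations with position-dependent speed comes from ensemble control (Li and Khaneja, 2006). Producing transported curvature by lassos is due to Ambrose and Singer (1953). Magnifying a small map by conjugation is a standard source of distortion in transformation groups (Calegari and Freedman, 2006). The lower bound counts analytic functions as in Kolmogorov and Tikhomirov (1959).

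\section*{Notation}

The predictors $x_1,\dots,x_N$ are distinct points of the unit ball of $\R^{d_X}$, and the responses $y_1,\dots,y_N$ lie in $[-1,1]$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the Frobenius norm, and $e_1,\dots,e_d$ for the standard basis. The time-one flow of a vector field $Y$ is $e^Y$, and $\Phi^*Y$ is its pull-back by $\Phi$. The $n$-jet of a map is its Taylor polynomial of degree $n$. Positive constants $c,C$ may change from line to line. They may depend on the kernel, $d$, $d_X$, and the parameters $\lambda$ and $B$ below, but not on $N$, $N_S$, or the data.

\section{Model}\label{sec:model}

We consider the ADA sequence $f=A_1\circ\varphi_v(1)\circ A_0$. The maps $A_0:\R^{d_X}\to\R^d$ and $A_1:\R^d\to\R$ are affine, with $A_i(x)=M_ix+b_i$, and $\varphi_v$ is the flow of
\begin{equation}\label{eq:v}
v(t)=\sum_{l=1}^{N_S}K(\cdot,z_l(t))a_l(t),\qquad z_l(t)=\varphi_v(t)(A_0x_l).
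\end{equation}
Zero padding of the input can be absorbed in $A_0$, so adding dummy dimensions means increasing $d$.

The kernel is $K(x,y)=\gamma(|x-y|^2)\mathrm I_d$, with reproducing kernel Hilbert space $V$. We put $g=1-\gamma$. We always assume (H1) below, and we use the stronger (H2) only where stated.
\begin{enumerate}[label=(H\arabic*),wide]
\item $\gamma(r)=\int e^{-\alpha r}\,\varpi(\dd\alpha)$, where $\varpi$ is a probability measure on $(0,\infty)$ with finite mean $\bar\alpha$.
\item $K$ is a Mat\'ern kernel of order $\nu\in\{3/2,5/2,7/2,\dots\}$.
\end{enumerate}
Gaussian kernels and Mat\'ern kernels of order $\nu>1$ satisfy (H1). The experiments of Lohr and Younes use $\nu=7/2$. Under (H1), the kernel is strictly positive definite, $C^2$, and real analytic off the diagonal. Moreover,
\begin{equation}\label{eq:lip}
|v(x)|\le\|v\|_V,\qquad |v(x)-v(y)|\le\sqrt{2\bar\alpha}\,\|v\|_V|x-y|.
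\end{equation}

\section{Interpolation Cost}

For fixed $\lambda>0$, FineMorphs minimizes $E+\sigma^{-2}\sum_k(y_k-f(x_k))^2$, where
\[
E=\int_0^1\|v(t)\|_V^2\,\dd t+\lambda\big(\|M_0\|^2+\|M_1\|^2\big).
\]
The \emph{interpolation cost} of a dataset is
\[
\mathcal E_{N_S,d}=\inf\{E:\ v\text{ has the form \eqref{eq:v} and }f(x_k)=y_k\text{ for all }k\}.
\]
It is non-increasing in $N_S$, because some $a_l$ can be set to zero.

The \emph{length} of a flow is $\int\|v(t)\|_V\,\dd t$. At constant speed, the first term of $E$ is the squared length. By \eqref{eq:lip}, a flow of length $L$ moves points by at most $L$ and changes distances by a factor of at most $e^{CL}$.

The kernel matrix of distinct points is invertible, so every piecewise smooth path of distinct control points determines a flow. If the path starts and ends at $\bz=(z_1,\dots,z_{N_S})$, we call the resulting diffeomorphism a \emph{loop} at $\bz$. Loops form a group, and their lengths add under composition. They fix the control points and are real analytic elsewhere.

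\section{One Control Point}

Let $N_S=1$. The position $u=x-z_1$ of any point relative to the control point satisfies
\begin{equation}\label{eq:frame}
\partial_tu=-g(|u|^2)\,a_1(t).
\end{equation}
Define the measure $\mu_z=\dd x/g(|x-z|^2)$ on $\R^d\setminus\{z\}$. The field in \eqref{eq:frame} is divergence-free for $\mu_0$, so every flow carries $\mu_{z_1(0)}$ to $\mu_{z_1(1)}$. This constraint does not restrict the motion of finite sets.

\begin{theorem}\label{th:one}
Let $d\ge2$ and $N_S=1$.
\begin{enumerate}[label=(\roman*)]
\item If a smooth field $Y$ has compact support in $\R^d\setminus\{z\}$ and preserves $\mu_z$, then $e^Y$ is a limit in $C^1_{\rm loc}(\R^d)$ of loops at $z$.
\item Any $N$ distinct points, the first being the control point, can be carried exactly to any other $N$ distinct points.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:one}. Take $A_0$ injective on the predictors and send $A_0x_k$ to $y_ke_1+ke_2$. This shows that $\mathcal E_{1,d}<\infty$ for every dataset when $d\ge2$.

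One control point is, however, slow to release its neighbors. Since $g(r)\le\bar\alpha r$ and $\|v\|_V=|a_1|$, equation \eqref{eq:frame} gives $1/|u(0)|\le1/|u(1)|+\bar\alpha\sqrt E$. Apply this to an interpolating model and a point with $y_k\ne y_1$. We have $|u(0)|\le\|M_0\||x_k-x_1|$ and $|y_k-y_1|\le\|M_1\||u(1)|$, so
\[
\frac{|y_k-y_1|}{|x_k-x_1|}\le\|M_0\|\big(\|M_1\|+2\bar\alpha\sqrt E\big).
\]
Hence, with $c$ depending only on $\lambda$ and $\bar\alpha$,
\begin{equation}\label{eq:onecost}
\mathcal E_{1,d}\ge c\,\max_{k\ge2}\frac{|y_k-y_1|}{|x_k-x_1|}\qquad\text{for every }d.
\end{equation}

\section{Two Control Points}

Each of two control points, acting alone, preserves its own measure. Alternating between them removes the volume constraint.

\begin{theorem}\label{th:two}
Let $d\ge2$ and $z_1\ne z_2$. Let $Y$ be a smooth compactly supported field such that $Y$ and $\dv Y$ vanish at $z_1$ and $z_2$. Then $e^Y$ is a limit in $C^1_{\rm loc}(\R^d)$ of loops at $(z_1,z_2)$.
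\end{theorem}

The proof is in Appendix~\ref{app:two}. Some condition on the divergence is necessary. Indeed, \eqref{eq:v} gives $\dv v(z_1)+\dv v(z_2)=\partial_t\log g(|z_1-z_2|^2)$, so the Jacobian determinants of a loop at $z_1$ and $z_2$ have product one.

\section{Dummy Dimensions}

Our main results bound the cost from both sides. They are proved in Appendices~\ref{app:upper} and~\ref{app:lower}.

\begin{theorem}\label{th:upper}
Let $d\ge4$, $2\le N_S\le N$, and $B\ge1$. Assume that $|x_1-x_2|\ge1/B$ and that $|x_k-x_l|\ge N^{-B}$ for $k\ne l$. Then, for all responses in $[-1,1]$,
\[
\mathcal E_{N_S,d}\le C\,N^{2/(d-3)}\log^{10}N.
\]
\end{theorem}

\begin{theorem}\label{th:lower}
Assume {\rm(H2)}. Fix $d\ge1$, $1\le N_S\le N$, and the predictors. For all but a fraction $e^{-N/60}$ of the response vectors in $\{-1,1\}^N$, every model with $N^{-1}\sum_k(y_k-f(x_k))^2\le1/4$ satisfies
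\[
E\ge c\,(N/N_S)^{2/(d+3)}-1.
\]
In particular, the same bound holds for $\mathcal E_{N_S,d}$.
\end{theorem}

The exponent comes from counting polynomials. Up to logarithms, a loop of length $m$ can apply an arbitrary bounded polynomial shear of degree $m$ to a small cluster of points. In $q$ variables, such a shear has about $m^q$ coefficients. The construction spreads the data over $q=d-3$ coordinates, so $m\approx N^{1/q}$ suffices. Conversely, the velocity is analytic away from the control points, which limits the information that a flow can carry.

\section{Discussion}

Take the FineMorphs kernel and $N$ equally spaced predictors in $[0,1]$, with $x_1=0$ and $x_2=1$. Let $\mathcal E^*_{N_S,d}$ be the supremum of the cost over responses in $[-1,1]$. For fixed $d\ge4$ and large $N$,
\[
\mathcal E^*_{1,d}\ge cN,\qquad
cN^{2/(d+3)}\le\mathcal E^*_{2,d}\le CN^{2/(d-3)}\log^{10}N.
\]
With two control points, seven more dummy dimensions therefore always lower the cost by a power of $N$. Dimensions can also replace control points. If $N_S\le N^{1-\theta}$ for a fixed $\theta\in(0,1)$, and $d'>3+(d+3)/\theta$, then
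\[
\mathcal E^*_{2,d'}=o\big(\mathcal E^*_{N_S,d}\big).
\]

A small subset need not prevent the fitting of noise. The infimum of the objective is at most $\mathcal E_{N_S,d}$. Suppose that $\sigma^2=O(\sqrt N)$, which is the scaling in the normalization of Lohr and Younes. Under the assumptions of Theorem~\ref{th:upper} with $d\ge8$, any model whose objective is within a constant factor of the infimum has mean square training error tending to zero, whatever the responses.

These results have limits. The exact exponent between $2/(d+3)$ and $2/(d-3)$ is not determined, and we do not track the dependence of the constants on $d$. Our loops consist of very many small steps. We make no claim about a fixed time discretization or about the solutions found by gradient descent.

\section{Summary}

In continuous time and for $d\ge2$, subset training can interpolate any dataset with distinct predictors, and the size of the subset affects only the cost. With one control point, the bound \eqref{eq:onecost} holds in every dimension. With two, under the assumptions of Theorems~\ref{th:upper} and~\ref{th:lower}, the worst-case cost is $N^{2/(d+O(1))}$. The exact exponent, and an upper bound that improves with $N_S$, remain to be found.

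\section*{References}
{\small
\begin{description}[leftmargin=1.5em,labelsep=0pt]
\item[] A. Agrachev and B. Kazandjian (2026). Approximate controllability on the group of volume-preserving diffeomorphisms. arXiv:2601.16939.
\item[] A. Agrachev and Y. Sachkov (2004). \emph{Control Theory from the Geometric Viewpoint}. Springer.
\item[] A. Agrachev and A. Sarychev (2022). Control on the manifolds of mappings with a view to the deep learning. \emph{J. Dyn. Control Syst.} 28. arXiv:2008.12702.
\item[] W. Ambrose and I. M. Singer (1953). A theorem on holonomy. \emph{Trans. Amer. Math. Soc.} 75.
\item[] D. Calegari and M. Freedman (2006). Distortion in transformation groups. \emph{Geom. Topol.} 10.
\item[] J. Cheng, Q. Li, T. Lin, and Z. Shen (2026). Deep learning and the rate of approximation by flows. arXiv:2603.15363.
\item[] C. Chukwuemeka and A. Mang (2026). Optimal control of RKHS diffeomorphic flows for classification and generative modeling. arXiv:2611.23497.
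\item[] C. Cuchiero, M. Larsson, and J. Teichmann (2020). Deep neural networks, generic universal interpolation, and controlled ODEs. \emph{SIAM J. Math. Data Sci.} 2.
\item[] J. Dorsz and O. Glass (2022). Exact controllability of the vortex system by means of a single vortex. arXiv:2209.06483.
\item[] E. Dupont, A. Doucet, and Y. W. Teh (2019). Augmented neural ODEs. \emph{NeurIPS} 32.
\item[] S. Durrleman, S. Allassonni\`ere, and S. Joshi (2013). Sparse adaptive parameterization of variability in image ensembles. \emph{Int. J. Comput. Vis.} 101.
\item[] E. Grong and S. Vega-Molino (2024). Controllability on landmark manifolds for shapes and neural ODEs. arXiv:2403.08090.
\item[] L. H\"ormander (1990). \emph{The Analysis of Linear Partial Differential Operators I}, 2nd ed. Springer.
\item[] A. N. Kolmogorov and V. M. Tikhomirov (1959). $\epsilon$-entropy and $\epsilon$-capacity of sets in function spaces. \emph{Uspekhi Mat. Nauk} 14.
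\item[] J.-S. Li and N. Khaneja (2006). Control of inhomogeneous quantum ensembles. \emph{Phys. Rev. A} 73.
\item[] M. Lohr and L. Younes (2023). FineMorphs: affine-diffeomorphic sequences for regression. arXiv:2305.17255.
\item[] L. Younes (2012). Constrained diffeomorphic shape evolution. \emph{Found. Comput. Math.} 12.
\item[] L. Younes (2020). Diffeomorphic learning. \emph{J. Mach. Learn. Res.} 21. arXiv:1806.01240.
\item[] M. Zoppello, H. Shum, and M. Morandotti (2024). Controllability and kinetic limit of spherical particles immersed in a viscous fluid. arXiv:2410.16793.
\end{description}}

\appendix

\section{Flows with One Control Point}\label{app:one}

We use the \emph{orbit theorem} of Nagano and Sussmann (Agrachev and Sachkov, 2004, Chapter 5). The orbits of a family of smooth vector fields on a finite-dimensional manifold are immersed submanifolds. Their tangent spaces are spanned by the pull-backs of the fields under compositions of their flows. For analytic fields, they are also spanned by the fields and their iterated brackets.

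\medskip\noindent{\bf Setting.}
Let $\Omega_1=\R^d\setminus\{0\}$ and $r=|u|^2$. We view $g$ as a function of $u$ through $r$, and primes denote derivatives in $r$. By (H1), $r^j|g^{(j)}(r)|\le C_jr$ for $j\ge0$, and $r^jg^{(j)}(r)\to0$ at infinity for $j\ge1$.

Put $X_a=ga$ for $a\in\R^d$, and let $\mathcal G$ be the group generated by the maps $e^{X_a}$. By \eqref{eq:frame}, a product of maps $e^{X_{a_i}}$ with $\sum a_i=0$ is a loop at $0$.

Let $\mathcal S^m$ be the Fr\'echet space of smooth functions on $\Omega_1$ with finite seminorms
\[
\sup_{0<|u|\le L}|u|^{|\alpha|-m}|\partial^\alpha f(u)|\qquad(L>0,\ \alpha\in\mathbb N^d).
\]
Then $g\in\mathcal S^2\subset\mathcal S^1\subset\mathcal S^0$. Let $\mathfrak X$ be the space of fields with components in $\mathcal S^1$. The bracket is continuous on $\mathfrak X$. Convergence in $\mathfrak X$ implies uniform convergence of the fields and their first derivatives on bounded sets.

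The rescaled fields $s^{-1}X_a(s\,\cdot)$, $0<s\le L$, are bounded in $C^\infty_{\rm loc}(\Omega_1)$ and uniformly Lipschitz. The usual flow estimates thus hold uniformly over scales. They show that $\mathcal G$ acts continuously on $\mathcal S^m$ and $\mathfrak X$, and that pull-backs by $e^{tX_a}$ are differentiable in $t$ in these spaces.

Let $\mathfrak L$ be the closure in $\mathfrak X$ of the finite sums
\begin{equation}\label{eq:sums}
\sum_i\Phi_i^*X_{a_i},\qquad\Phi_i\in\mathcal G,\quad\sum_ia_i=0.
\end{equation}
This space is $\mathcal G$-invariant. It contains $[X_a,\Phi^*X_b]$, which is the derivative at $t=0$ of $(e^{tX_a})^*\Phi^*X_b-\Phi^*X_b$. By invariance and continuity, it contains the bracket of any two elements of $\mathfrak L+\{X_a:a\in\R^d\}$.

\begin{lemma}\label{lem:L}
$\mathfrak L$ contains every smooth $\mu_0$-preserving field with compact support in $\Omega_1$.
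\end{lemma}

\begin{proof}
Write $\zeta=u_1+iu_2$, $\rho=|\zeta|^2$, $u''=(u_3,\dots,u_d)$, and $R=u_1\partial_2-u_2\partial_1$. A function of $(\rho,u'')$ is called \emph{invariant}. Each slice $u''=\text{const}$ carries the area form $\dd u_1\dd u_2/g$, with Hamiltonian fields and Poisson bracket
\[
Y_f=g\,(\partial_1f\,\partial_2-\partial_2f\,\partial_1),\qquad\{f_1,f_2\}=Y_{f_1}f_2.
\]
Let $\mathcal F$ be the closed space of complex $f\in\mathcal S^1$ with $Y_f\in\mathfrak L+i\mathfrak L$. It is stable under complex conjugation. Since $Y_{u_1}=X_{e_2}$ and $Y_{u_2}=-X_{e_1}$, it contains the Poisson bracket of any two elements of $\mathcal F+\mathbb C\zeta+\mathbb C\bar\zeta$. For invariant $\phi,\psi$, direct computation gives $Y_\phi=2g\phi_\rho R$ and
\begin{equation}\label{eq:poisson}
\{\phi\zeta,\bar\zeta\}=-2ig\,(\rho\phi)_\rho,\qquad
\{\phi\zeta,\psi\zeta^m\}=-2ig\,(\phi\psi_\rho-m\phi_\rho\psi)\zeta^{m+1}.
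\end{equation}
We first prove that $C_c^\infty(\Omega_1)\subset\mathcal F$.

\emph{Step 1: rotations.} Let $\mathcal A$ be the set of real invariant $\phi\in\mathcal S^0$ with $\phi R\in\mathfrak L$. Such a field preserves the area form of each slice, so $[\phi R,Y_f]=Y_{\phi Rf}$. As $R\zeta=i\zeta$, it follows that
\begin{equation}\label{eq:prod}
\phi_1\cdots\phi_k\,\zeta\in\mathcal F\qquad(k\ge1,\ \phi_1,\dots,\phi_k\in\mathcal A).
\end{equation}
From $\{u_1,u_2\}=g$ we get $h:=2gg'\in\mathcal A$. From \eqref{eq:poisson} and \eqref{eq:prod} we then get
\[
h_2:=g\,\big(g\,(\rho h)_\rho\big)_\rho\in\mathcal A.
\]
For $j\ge3$, the field $X_{e_j}$ commutes with $R$, so $h_j:=X_{e_j}h=2gh'u_j\in\mathcal A$.

\emph{Step 2: isolating a circle.} Define $r_*$ by $\gamma(r_*)=1/2$. Cauchy--Schwarz gives $\gamma'^2\le\gamma\gamma''$, and hence $h'\le2\gamma''(2\gamma-1)<0$ for $r>r_*$. For $r\le r_*$ we have $h\ge cr$ and $|h_2|\le Cr^2$, so $|h_2|\le C_*h^2$ for some $C_*$.

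Every slice contains a point $p$ with $\rho>0$ and $|h_2|>C_*h^2$. Suppose not, and let $\eta=\rho h$ on that slice. Then $\eta>0$ for $\rho>0$, and $\eta,\eta_\rho\to0$ at infinity. For large $\rho$ we have $g\ge1/2$ and $|(g\eta_\rho)_\rho|\le2C_*h^2$. Integrating twice from infinity gives
\[
\eta(\rho)\le4C_*\int_\rho^\infty\eta h\le4C_*\Big(\sup_{[\rho,\infty)}\eta\Big)\int_\rho^\infty h.
\]
Since $h=(g^2)'$ is integrable, taking the supremum over a distant half-line gives a contradiction.

Let $\Lambda=(h,h_2,\dots,h_d)$. If $\Lambda(u)$ is close to $\Lambda(p)$, then $|h_2(u)|>C_*h(u)^2$, so $r>r_*$. Then $r$, the coordinates $u_j=h_j/(2gh')$ for $j\ge3$, and $\rho$ are smooth functions of $\Lambda(u)$. Consequently, the $R$-orbit of $p$ has an invariant neighborhood $O\subset\{\rho>0\}$ with the following property. Every invariant $\psi\in C_c^\infty(O)$ equals $F\circ\Lambda$ on all of $\Omega_1$, for a smooth $F$ supported near $\Lambda(p)\ne0$. Approximate $F$ in $C^\infty_{\rm loc}$ by polynomials without constant term. Their compositions with $\Lambda$ converge to $\psi$ in $\mathcal S^0$, so \eqref{eq:prod} gives $\psi\zeta\in\mathcal F$.

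\emph{Step 3: all test functions.} Let $\chi\in C_c^\infty(O)$ be invariant and equal to one near the support of $\psi$. By \eqref{eq:poisson},
\[
\{\chi\zeta,\rho\psi\zeta^m\}-\{\chi\rho\zeta,\psi\zeta^m\}=-2i(m+1)g\psi\zeta^{m+1}.
\]
By induction, $\psi\zeta^m$ and $\psi\bar\zeta^m$ lie in $\mathcal F$ for all such $\psi$ and all $m\ge1$.

Let $a\in\operatorname{span}(e_1,e_2)$. The operator $X_a$ preserves $\mathcal F$, since it is a bracket with a linear function. It also maps each invariant $\psi\in C_c^\infty(O)$ to $2g\psi_\rho\,a\cdot u\in\mathcal F$. Expanding in angular Fourier series, we find that $X_af\in\mathcal F$ for every $f\in C_c^\infty(O)$. Composition with $e^{tX_a}$ preserves the Poisson structure and $\mathcal F$, so
\[
f\circ e^{tX_a}-f=\int_0^t(X_af)\circ e^{sX_a}\,\dd s\in\mathcal F.
\]
Take $a\ne0$ orthogonal to $p$, and $f$ supported close to $p$. As $t\to\infty$, the support of $f\circ e^{tX_a}$ leaves every bounded set. Hence $f\in\mathcal F$. The flows $e^{X_a}$, $a\in\operatorname{span}(e_1,e_2)$, generate a group that is transitive on each slice of $\Omega_1$. Thus every point has a neighborhood whose test functions lie in $\mathcal F$, and a partition of unity gives $C_c^\infty(\Omega_1)\subset\mathcal F$.

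\emph{Step 4: potentials.} The same conclusion holds for every coordinate plane. Let $Y=gW$ be as in the lemma, so that $\dv W=0$, and put
\[
\beta_{ij}(u)=\int_0^1t^{d-2}\big(u_iW_j(tu)-u_jW_i(tu)\big)\dd t.
\]
Then $W_j=\sum_i\partial_i\beta_{ij}$, that is, $Y=\sum_{i<j}g(\partial_i\beta_{ij}\,\partial_j-\partial_j\beta_{ij}\,\partial_i)$. Each $\beta_{ij}$ vanishes near $0$, so it is a limit in $\mathcal S^1$ of test functions. Therefore $Y\in\mathfrak L$.
\end{proof}

\noindent{\bf Proof of Theorem~\ref{th:one}.}
For (i), take $z=0$. Elements of $\mathcal G$ are $C^2$ on $\R^d$, so the sums \eqref{eq:sums} are $C^1$. By Lemma~\ref{lem:L}, $e^Y$ is a $C^1_{\rm loc}$ limit of their flows. By the Trotter formula, each of these flows is the $C^1_{\rm loc}$ limit of
\[
\Big(\prod_i\Phi_i^{-1}\circ e^{X_{a_i}/k}\circ\Phi_i\Big)^k\qquad(k\to\infty).
\]
These maps are loops because $\sum a_i=0$.

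For (ii), use coordinates $(z_1,u^2,\dots,u^N)$, where $u^k$ is the position of the $k$th point relative to $z_1$. By the orbit theorem, the tangent space to an orbit contains all vectors $(-a,\Phi^*X_a(u^2),\dots,\Phi^*X_a(u^N))$. Being finite-dimensional, it contains $(0,Y(u^2),\dots,Y(u^N))$ for all $Y\in\mathfrak L$. These values are arbitrary by Lemma~\ref{lem:L}, so every orbit is open. The configuration space is connected for $d\ge2$, so there is only one orbit. \qed

\section{Flows with Two Control Points}\label{app:two}

Let $\Omega_2=\R^d\setminus\{z_1,z_2\}$ and $g_l=g(|\cdot-z_l|^2)$. Let $\mathfrak s_l$ be the space of smooth $\mu_{z_l}$-preserving fields with compact support in $\Omega_2$. A $\mu_{z_l}$-preserving field defined near a point other than $z_l$ can be given small support, without changing it near that point, by cutting off its potential.

\begin{lemma}\label{lem:gen}
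$\mathfrak s_1$ and $\mathfrak s_2$ generate the Lie algebra $C_c^\infty(\Omega_2,\R^d)$.
\end{lemma}

\begin{proof}
Write $\mu=\mu_{z_1}$, and let $\mathcal D$ be the space of $\mu$-divergences of fields in the generated algebra. That algebra contains $\mathfrak s_1$, so it contains every field in $C_c^\infty(\Omega_2,\R^d)$ whose divergence lies in $\mathcal D$. For $X\in\mathfrak s_1$ we have $\dv_\mu[X,Y]=X\dv_\mu Y$, so $\mathfrak s_1$ acts on $\mathcal D$. For $Y\in\mathfrak s_2$ we have $\dv_\mu Y=-Y\theta$, where $\theta=\log(g_1/g_2)$ is analytic and nonconstant on the connected set $\Omega_2$.

Fix $p\in\Omega_2$. The fields $g_2\,\mathsf M(x-p)$, with $\mathsf M$ a trace-free matrix, preserve $\mu_{z_2}$ and span $\R^d$ at each nearby $x\ne p$. So for some $Y\in\mathfrak s_2$, the function $Y\theta$ vanishes at $p$ to a finite order $k\ge1$. Applying $k-1$ suitable fields of $\mathfrak s_1$ gives $\psi_1\in\mathcal D$ with $\dd\psi_1(p)\ne0$. Applying to $\psi_1$ a suitable field equal to $g_1\mathsf M(x-p)$ near $p$ gives $\psi_2\in\mathcal D$ with $\dd\psi_1\wedge\dd\psi_2\ne0$ at $p$.

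Let $Z$ be supported close to $p$. Completing $\psi_1,\psi_2$ to a coordinate system, we can write
\[
\iota_Z\mu=\dd\psi_1\wedge\alpha_1+\dd\psi_2\wedge\alpha_2
\]
with compactly supported $(d-2)$-forms $\alpha_i$. Define $X_i\in\mathfrak s_1$ by $\iota_{X_i}\mu=\dd\alpha_i$. Then $\dv_\mu Z=-X_1\psi_1-X_2\psi_2\in\mathcal D$. A partition of unity completes the proof.
\end{proof}

\noindent{\bf Proof of Theorem~\ref{th:two}.}
Let $\mathfrak n$ be the set of smooth compactly supported fields $Y$ such that every $e^{tY}$ is a $C^1_{\rm loc}$ limit of loops. The Trotter and commutator formulas make $\mathfrak n$ a Lie algebra. It is closed under $C^1$ convergence among smooth compactly supported fields.

Suppose that $Y$ is supported away from $z_2$, preserves $\mu_{z_2}$, and vanishes at $z_1$. Theorem~\ref{th:one}(i) approximates $e^{tY}$ by flows with $a_1=0$. They return $z_2$ exactly and $z_1$ up to $o(1)$. A further flow of length $o(1)$ closes the path, and by \eqref{eq:lip} it is $o(1)$ from the identity in $C^1$. So $Y\in\mathfrak n$, and the same holds with the indices exchanged. Lemma~\ref{lem:gen} now gives $C_c^\infty(\Omega_2,\R^d)\subset\mathfrak n$.

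For $Y$ as in the theorem, subtract two fields of the preceding kind that match its $1$-jets at $z_1$ and $z_2$. This is possible because $DY(z_l)$ is trace-free. The remainder vanishes to second order at both points, so it is a $C^1$ limit of fields supported in $\Omega_2$. \qed

\section{Upper Bound on the Cost}\label{app:upper}

It suffices to take $N_S=2$. All loops are based at $\bz^0=(0,e_1)$, and all jets are taken at $o=e_2$.

\medskip\noindent{\bf Jets.}
Moving the $i$th coordinate of $\bz\in\R^{2d}$ at unit speed defines an analytic vector field $H_i$ on the space of distinct triples $(z_1,z_2,x)$. For a word $I=(i_1,\dots,i_j)$ with $j\ge2$, the bracket $H_I=[H_{i_1},[\dots,H_{i_j}]]$ has no $\bz$-component. At $\bz^0$ we regard it as a field in $x$. Let $\mathfrak h$ be the span of these fields. By the Jacobi identity, $[H_I,H_{I'}]$ is a signed sum of $2^{|I|-1}$ such brackets of length $|I|+|I'|$. In particular, $\mathfrak h$ is a Lie algebra.

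\begin{lemma}\label{lem:jets}
Every finite jet of a vector field is the jet of an element of $\mathfrak h$. Every matrix with positive determinant is the derivative at $o$ of a loop fixing $o$.
\end{lemma}

\begin{proof}
Lift the $H_i$ to the manifold of pairs consisting of $\bz$ and the $n$-jet of a local diffeomorphism whose value at $o$ avoids $\bz$. Let $\mathcal T$ be the tangent space to the orbit at $(\bz^0,\id)$. By analyticity, the vectors of $\mathcal T$ with zero $\bz$-component are exactly the $n$-jets of $\mathfrak h$.

The motions with $a_1=0$ or $a_2=0$ are combinations of the $H_i$ with coefficients depending only on $\bz$, so they preserve orbits. As in the proof of Theorem~\ref{th:one}(ii), $\mathcal T$ therefore contains the $n$-jets of $\mathfrak s_1$ and $\mathfrak s_2$, with zero $\bz$-component. The fields whose jets of every order are matched in $\mathfrak h$ form a Lie algebra. Lemma~\ref{lem:gen} now gives the first claim.

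It follows that the orbit is open. For $n=1$, the derivatives at $o$ of loops fixing $o$ thus form an open subgroup of the connected group $GL^+_d(\R)$.
\end{proof}

Fix a loop $G$ with $G(o)=o$ and $DG(o)=\mathrm I_d/2$. The limit
\[
\xi(x)=\lim_{T\to\infty}2^T(G^T(x)-o)=x-o+O(|x-o|^2)
\]
exists uniformly on a complex neighborhood of $o$ (Poincar\'e linearization). It is an analytic chart in which $G$ is $\xi\mapsto\xi/2$. We use this chart in the next three lemmas.

For a polynomial field $P$, let $\|P\|_1$ be the sum of the absolute values of its coefficients. If $P,Q$ are homogeneous of degrees $p,q$, then $\|[P,Q]\|_1\le(p+q)\|P\|_1\|Q\|_1$.

\begin{lemma}\label{lem:brackets}
For $n\ge2$, every polynomial field $P$ of degree at most $n$ is the $n$-jet of a sum $\sum c_IH_I$ with $|I|\le Cn$ and $\sum|c_I|\le n^{Cn}\|P\|_1$.
\end{lemma}

\begin{proof}
Let $\Xi=\sum\xi_i\partial_i$, and choose $Z_i\in\mathfrak h$ with $2$-jet $\xi_i\Xi$. If $Q$ is homogeneous of degree $j$, with components $Q^i$, then
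\[
[\xi_i\Xi,Q]=(j-1)\xi_iQ-Q^i\,\Xi.
\]
The last term has norm at most $d\|Q\|_1$. Also, the map $(Q_i)\mapsto\sum\xi_iQ_i$ has a linear right inverse of norm one. For $j\ge d+2$, a Neumann series therefore writes each homogeneous $P$ of degree $j+1$ as
\[
P=\sum_i[\xi_i\Xi,Q_i],\qquad\sum_i\|Q_i\|_1\le\frac{\|P\|_1}{j-1-d},
\]
with $Q_i$ homogeneous of degree $j$ and linear in $P$.

We define a linear map $\mathsf L$ from polynomial fields to $\mathfrak h$ such that $\mathsf LP$ has $j$-jet $P$ when $P$ is homogeneous of degree $j$. In degrees up to $d+2$, use Lemma~\ref{lem:jets}. In higher degrees, set $\mathsf LP=\sum[Z_i,\mathsf LQ_i]$. By induction, in degree $j$ the field $\mathsf LP$ uses words of length at most $C(j+1)$, with absolute coefficient sum at most $C^{j+1}\|P\|_1$.

Next we bound the higher-order terms. Write $Y_{(p)}$ for the part of $Y$ of degree $p$. Choose $C_0\ge1$ such that $\|Y_{(p)}\|_1\le C_0^p$ for $p\ge1$, whenever $Y$ is some $Z_i$ or the image under $\mathsf L$ of a monomial field of degree at most $d+2$. For $Y$ with no terms of degree below $j$, put
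\[
\mathsf N_j(Y)=\sum_{k\ge0}(2C_0j)^{-k}\|Y_{(j+k)}\|_1.
\]
With $s=(2C_0(j+1))^{-1}$, we have
\[
\mathsf N_{j+1}([Z_i,Y])\le\sum_{k\ge0}s^k\|Y_{(j+k)}\|_1
\Big(j+k+d+\sum_{p\ge3}(j+k+p)C_0^ps^{p-2}\Big).
\]
The parenthesis is at most $(j+k)(1+C/j)$. Since $(1+1/j)^{-k}\le j/(j+k)$, the right side is at most $(j+C)\mathsf N_j(Y)$. The product of the factors $(j+C)/(j-1-d)$ grows polynomially, so $\mathsf N_j(\mathsf LP)\le j^C\|P\|_1$ in degree $j\ge d+2$. Hence, for some $C_1$ and homogeneous $P$ of any degree $j\le n$,
\[
\|(\mathsf LP)_{(j+k)}\|_1\le n^{C_1k}\|P\|_1\qquad(k\ge1).
\]
Give degree $p$ the weight $(3n^{C_1})^{-p}$. In this weighted norm, the map sending $P$ to the $n$-jet of $\mathsf LP$ is within $1/2$ of the identity. Its inverse has norm at most $2(3n^{C_1})^n$ for $\|\cdot\|_1$, which proves the lemma.
\end{proof}

\noindent{\bf Short paths.}
Let $\beta$ be a path from $\bz^0$, made of coordinate segments, of Euclidean length at most $n^{-d}$. Take some $[H_a,H_b]$ at its endpoint and pull it back by the flow along $\beta$. Let $\mathcal C_n$ be the set of fields so obtained. For large $n$, they are holomorphic and uniformly bounded on a fixed complex neighborhood of $\xi=0$.

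We use the following consequence of the Chebyshev expansion. If a univariate polynomial of degree $p$ is bounded by one on $[-1,1]$, then the absolute values of its coefficients sum to at most $4\cdot3^p$.

\begin{lemma}\label{lem:basis}
For $n\ge n_0$, there are $\Theta_1,\dots,\Theta_J\in\mathcal C_n$, with $J\le Cn^d$, whose $n$-jets form a basis of the polynomial fields of degree at most $n$. The coordinates of any $P$ in this basis are at most $n^{Cn}\|P\|_1$ in absolute value.
\end{lemma}

\begin{proof}
Let $\ell$ be a linear form of norm one on $n$-jets, and let $S=\sup_{\mathcal C_n}|\ell|$. By Lemma~\ref{lem:brackets}, some word $I=(i_1,\dots,i_j,a,b)$ with $0\le j\le Cn$ satisfies $|\ell(H_I)|\ge n^{-Cn}$. At $\bz^0$, define
\begin{align*}
\Theta(t_1,\dots,t_j)&=(e^{t_1H_{i_1}})^*\cdots(e^{t_jH_{i_j}})^*[H_a,H_b],\\
\psi(s)&=2^{-j}\sum_{\varsigma\in\{-1,1\}^j}\varsigma_1\cdots\varsigma_j\,\ell(\Theta(s\varsigma)).
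\end{align*}
The fields $\Theta(t)$ are holomorphic and uniformly bounded near $\xi=0$ for complex $t$ with $\sum|t_i|\le c$. So $\psi$ is holomorphic and bounded by $C^n$ on $|s|\le c/n$. Its coefficient of $s^j$ is $\ell(H_I)$, because $t_1\cdots t_j$ is the only monomial of degree $j$ that is odd in every variable.

Put $\eta=n^{-d-2}$. For large $n$ we have $j\eta\le n^{-d}$, so $|\psi|\le S$ on $[-\eta,\eta]$. Apply the coefficient bound to the Taylor polynomial of $\psi$ of degree $p\ge j$. This gives
\[
n^{-Cn}\le4\cdot3^p\,\eta^{-j}\big(S+C^n(Cn\eta)^p\big).
\]
For large $n$, we have $3Cn\eta\le1/n$. If $p$ is a large fixed multiple of $n$, the second term on the right is then at most half the left side. Hence $S\ge n^{-Cn}$ with a new $C$.

In particular, the jets of $\mathcal C_n$ span. Choose a basis among them whose determinant is, in absolute value, at least half the supremum. By Cramer's rule, its coordinate forms are bounded by $2$ on $\mathcal C_n$. The bound on $S$ shows that their norms are at most $2n^{Cn}$.
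\end{proof}

For each $\Theta_k$, form a \emph{lasso}: follow its path, go around a square of signed area $s_k$ in the $(a,b)$-plane, and return. Near $\xi=0$, this loop is $\id+s_k\Theta_k+O(|s_k|^{3/2})$, with a uniform constant. If $\Sigma=\sum|s_k|$ is small, the composition of the $J$ lassos is
\begin{equation}\label{eq:lasso}
W=\id+\sum_ks_k\Theta_k+O(\Sigma^{3/2}).
\end{equation}
It depends continuously on the $s_k$. Since $Jn^{-d}\le C$, its length is at most $C(1+\sqrt{J\Sigma})$.

\medskip\noindent{\bf Polynomial gates.}
A \emph{gate} of degree at most $m$ is one of the following maps of $\R^d$.
\begin{itemize}
\item An \emph{erasure}, which sets a coordinate $w_i$ to zero.
\item A \emph{shear} $w\mapsto w+P(w)e_i$. Here $P$ is a polynomial of degree at most $m$ that does not involve $w_i$, and $|P|\le100$ on $[-5,5]^d$.
\end{itemize}
By Markov's inequality, a gate is $Cm^2$-Lipschitz on this cube.

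\begin{lemma}\label{lem:gate}
There is $C$ such that the following holds for $m\ge2$ and $0<\epsilon\le m^{-C}$. In the coordinate $w=\xi/\epsilon$, each gate of degree at most $m$ is within $\sqrt\epsilon$, on $[-4,4]^d$, of a loop of length at most $Cm\log(1/\epsilon)$. For fixed $m,\epsilon,i$, the loop for a shear depends continuously on $P$.
\end{lemma}

\begin{proof}
Assume $n_0\ge4$. Put $n=n_0m$, $T=\lceil2n\log_2(1/\epsilon)\rceil$, and $\tau=2^{-T}\le\epsilon^{2n}$. Fix a loop $F$ with $F(o)=o$ and derivative $\mathsf M=\mathrm I_d-\frac12e_ie_i^\top$. In the coordinate $w$, we have $F^{\pm1}=\mathsf M^{\pm1}+O(\epsilon)$ in $C^1$ on each fixed bounded set. Since $\mathsf M$ has operator norm one,
\begin{equation}\label{eq:F}
F^t(w)=\mathsf M^tw+O(T\epsilon)\qquad(0\le t\le T,\ w\in[-4,4]^d).
\end{equation}
The iterate $F^T$ therefore approximates the erasure.

For the shear, consider the field $Y(\xi)=\epsilon P(\xi/\epsilon)e_i$. It has $\|Y\|_1\le C^m\epsilon^{-m}$. By Lemma~\ref{lem:basis}, it is the $n$-jet of $\sum c_k\Theta_k$, where the $c_k$ are linear in $P$ and
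\[
\sum|c_k|\le n^{Cn}\epsilon^{-m}\le\epsilon^{-n/2}.
\]
For $\xi\in[-5\epsilon,5\epsilon]^d$, Cauchy's estimates give
\[
\Big|\sum c_k\Theta_k-Y\Big|\le\epsilon^{-n/2}(C\epsilon)^{n+1}\le\epsilon^2.
\]
Use \eqref{eq:lasso} with $s_k=\tau c_k$. Then $J\Sigma\le1$ and $\Sigma^{3/2}\le\tau\epsilon^{n/4}\le\tau\epsilon^2$. We obtain a loop of bounded length that reads, in the coordinate $w$,
\[
W(w)=w+\tau\big(P(w)e_i+O(\epsilon)\big)\qquad\text{on }[-5,5]^d.
\]

The required loop is $F^{-T}\circ W\circ F^T$, which has length $O(T)$. To see this, put $w^{(t)}=F^t(w)$ and
\[
\delta_t=2^t\big(F^{t-T}(W(w^{(T)}))-w^{(t)}\big).
\]
Then $\delta_T=P(w^{(T)})e_i+O(\epsilon)$. As long as $\delta_t$ stays bounded,
\[
\delta_{t-1}=\big(\tfrac12\mathsf M^{-1}+O(\epsilon)\big)\delta_t.
\]
The matrix $\frac12\mathsf M^{-1}$ has operator norm one and fixes $e_i$. Downward induction gives $\delta_t=P(w^{(T)})e_i+O(T\epsilon)$ for all $t$. Finally, $P$ does not involve $w_i$, so \eqref{eq:F} gives $P(w^{(T)})=P(w)+O(m^2T\epsilon)$. The total error is $O(m^3\epsilon\log(1/\epsilon))$, which is at most $\sqrt\epsilon$.
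\end{proof}

We now prove Theorem~\ref{th:upper}. The number $N$ enters only as an upper bound on the number of points and through their separation, so we may assume that it is large. We use the following fact twice. Given at most $N$ points separated by $N^{-C}$, any ball of fixed radius contains a vector $\theta$ whose inner products with them are separated by $N^{-C'}$. Indeed, a uniformly random $\theta$ works with positive probability, by a union bound over pairs.

\medskip\noindent{\bf Gathering the data.}
Choose such a $\theta$ for the predictors, within $1/2$ of the unit vector along $x_2-x_1$, and set
\[
A_0x=\frac{\theta\cdot(x-x_1)}{\theta\cdot(x_2-x_1)}\,e_1.
\]
Then $\|M_0\|\le3B$, and the control points are at $\bz^0$. All the data lie on the segment $\{te_1:|t|\le L\}$, where $L=6B$, and they are separated by $N^{-C}$.

Write $x=(t,x')\in\R\times\R^{d-1}$. Let $Y$ be a smooth compactly supported field that equals
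\[
\Big(-(t+1)\,t\,(t-\tfrac12)(t-1)(t-2),\ -\frac{x'}{d-1}\Big)
\]
near the cylinder $\{|t|\le L,\ |x'|\le1\}$. Its first component has derivative one at $t=0$ and $t=1$, so $Y$ satisfies the assumptions of Theorem~\ref{th:two}. On the cylinder, $e^Y(t,x')=(\phi(t),e^{-1/(d-1)}x')$. Here $\phi$ is increasing, maps $[-L,L]$ into its interior, and fixes $0$ and $1$ with derivative $e>2$. Hence there is $\kappa\in(0,1/4)$ such that, for $|t|\le L$,
\[
\dist(\phi(t),\{0,1\})\ge2\Delta(t),\qquad\Delta(t):=\min(|t|,|t-1|,\kappa).
\]

Let $U=\{|t|\le L,\ |x'|\le\Delta(t)\}$. On $U$, the distance to the control points is at most $C\Delta(t)$. Both $e^Y$ and all loops fix the control points. For any $\eta>0$, Theorem~\ref{th:two} thus gives a loop within $\eta\Delta(t)$ of $e^Y$ on $U$. For a small fixed $\eta$, this loop maps $U$ into itself and raises $\Delta$ to at least $\min(3\Delta/2,\kappa)$. After $O(\log N)$ iterations, all the data other than the control points lie in
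\[
\{|t|\le L,\ \Delta(t)=\kappa,\ |x'|\le\kappa\}.
\]
From now on, ``the data'' means these $N-2$ points.

This set consists of three disjoint convex compact subsets of $\Omega_2$. Let $\rho>0$ be a small constant depending only on the chart, to be chosen in the last step. Finitely many flows supported in $\Omega_2$ shrink the three pieces and move them into $\{|\xi|<\rho\}$. By Theorem~\ref{th:two}, a fixed loop does the same. The length so far is $O(\log N)$, so the data are still separated by $N^{-C}$.

Now apply $G^{T_1}$, with $T_1$ chosen below, and put $\epsilon=2^{-T_1}\rho$. In the coordinate $w=\xi/\epsilon$, the data lie in the unit ball and are separated by $N^{-C}$. Their positions in this coordinate do not depend on $T_1$.

\medskip\noindent{\bf Spreading the data.}
We describe a sequence of exact gates, which will then be replaced by loops. A linear shear of $w_1$, with coefficients at most $1/d$, gives the data first coordinates $s_k\in[-2,2]$ separated by $N^{-C}$. Erase all other coordinates. We keep $s_k$ in $w_1$, use $w_2$ for intermediate values, and accumulate the output in $w_3$. This leaves $q=d-3$ coordinates $w''=(w_4,\dots,w_d)$.

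Let $\bar\omega=2\pi/\min_{k\ne l}|s_k-s_l|\le N^C$. Take $\omega$ uniform on $[0,\bar\omega]$ and, independently, $\beta$ uniform on $[0,2\pi]$. For $k\ne l$, the pair $(\omega s_k+\beta,\omega s_l+\beta)$ modulo $2\pi$ has density at most twice the uniform one. The identity $\cos(a-b)-\cos(a+b)=2\sin a\sin b$ then gives
\[
\mathbb P\big(|\cos(\omega s_k+\beta)-\cos(\omega s_l+\beta)|\le\delta\big)\le C\delta\log(1/\delta)\qquad(\delta\le1/2).
\]
A \emph{round} uses $q$ independent pairs $(\omega,\beta)$ to assign to each $k$ a vector of cosines in $[-1,1]^q$. Call $k$ \emph{isolated} in that round if its vector is farther than $\delta$ from all the others. Take
\[
\delta=cN^{-1/q}/\log N
\]
with $c$ small. Then $k$ fails to be isolated with probability at most $N(C\delta\log(1/\delta))^q\le1/2$. By a union bound, there exist $\lceil\log_2N\rceil+1$ rounds such that every $k$ is isolated in at least one. Fix them, and assign each $k$ to one round in which it is isolated.

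Each cosine can be computed in an empty coordinate $w_j$ by gates of degree at most two. First add $1-2^{-2p-1}(\omega w_1+\beta)^2$ to $w_j$. Then replace $w_j$ by $2w_j^2-1$, $p$ times. Each replacement takes two shears and two erasures, using $w_2$. The map $t\mapsto2t^2-1$ doubles angles and is $4$-Lipschitz on $[-1,1]$. So if $2^p\ge5\bar\omega+2\pi$, the final error is at most $4^{-p}(2\bar\omega+2\pi)^4$. With $p=O(\log N)$, the computed vectors $\pi_k\in[-1,1]^q$ are within $\delta/4$ of the exact ones. An isolated $\pi_k$ is thus farther than $\delta/2$ from all the others.

\medskip\noindent{\bf Writing the responses.}
A rescaled Chebyshev polynomial $Q$ of degree $O(\delta^{-1}\log N)$ satisfies
\[
Q(0)=1,\qquad|Q|\le1\text{ on }[0,36q],\qquad|Q|\le N^{-2}\text{ on }[\delta^2/16,36q].
\]
Let $\boldsymbol c=(c_3,\dots,c_N)\in[-2,2]^{N-2}$. In each round, compute $w''$, add to $w_3$ the polynomial
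\[
P(w)=\sum_{k\text{ assigned to this round}}c_k\,Q(|w''-\pi_k|^2),
\]
and erase $w''$. At most one center in this sum is within $\delta/4$ of a given point, so $|P|\le3$ on $[-5,5]^d$. The data remain in $[-3,3]^d$ throughout. At the end, the $k$th point has $|w_3-c_k|\le2/N$.

We have used $O(\log^2N)$ gates of degree at most two and $O(\log N)$ gates of degree $O(N^{1/q}\log^2N)$. The product of their Lipschitz bounds is at most $e^{C\log^2N}$. Replace each gate by the loop of Lemma~\ref{lem:gate}, taking $T_1$ to be a large multiple of $\lceil\log^2N\rceil$. By induction over the gates, the points stay in $[-4,4]^d$, and the accumulated error is at most $e^{C\log^2N}\sqrt\epsilon\le1/4$. Since $\log(1/\epsilon)=O(\log^2N)$, the total length is $O(N^{1/q}\log^5N)$.

\medskip\noindent{\bf Exact interpolation.}
Apply $G^{-T_1}$. A point with coordinate $w\in[-4,4]^d$ moves to $o+\rho w+O(\rho^2)$. Set
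\[
A_1(x)=(y_2-y_1)\,e_1\cdot x+y_1(1-e_2\cdot x)+\rho^{-1}e_3\cdot x.
\]
This map has $\|M_1\|\le C$ and takes the values $y_1,y_2$ at the control points. At the other points it equals $w_3+O(\rho)$. Choose $\rho$ so that $[-4\rho,4\rho]^d$ lies in the chart and this error is at most $1/4$.

The resulting predictor $f_{\boldsymbol c}$ depends continuously on $\boldsymbol c$ and satisfies $|f_{\boldsymbol c}(x_k)-c_k|\le1$ for $k\ge3$. Therefore
\[
\boldsymbol c\longmapsto\big(y_k+c_k-f_{\boldsymbol c}(x_k)\big)_{k\ge3}
\]
maps $[-2,2]^{N-2}$ into itself. By Brouwer's theorem it has a fixed point, at which $f_{\boldsymbol c}$ interpolates all the data. Running the flow at constant speed gives $E\le CN^{2/q}\log^{10}N$. \qed

\section{Lower Bound on the Cost}\label{app:lower}

Assume (H2). The key estimate is uniform in the number and the positions of the control points.

\begin{lemma}\label{lem:analytic}
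Let $v=\sum_lK(\cdot,z_l)a_l$, and let $x$ be at distance $\varrho>0$ from the set of points $z_l$. Then $v$ extends holomorphically to the complex ball of radius $c\varrho$ about $x$, where $|v|+\|Dv\|\le C\|v\|_V$.
\end{lemma}

\begin{proof}
Let $d'\in\{d,d+1\}$ be odd. The same formula defines $v$ on $\R^{d'}$ with the same norm, so \eqref{eq:lip} still holds. On $\R^{d'}$, the Fourier transform of the kernel is a multiple of $(k_0^2+|\omega|^2)^{-p}$. Here $k_0$ is the inverse kernel width, and $p=\nu+d'/2$ is an integer. Thus $(k_0^2-\Delta)^pv=0$ away from the $z_l$. It follows that
\[
U(x',t)=v(x')\cos(k_0t)
\]
solves $\Delta^pU=0$ in the ball of radius $\varrho$ about $(x,0)$ in $\R^{d'+1}$.

A bounded solution of $\Delta^pU=0$ in the unit ball extends holomorphically to a fixed smaller complex ball, with bound $C\sup|U|$. This is interior analyticity for constant-coefficient elliptic equations (H\"ormander, 1990, Section 4.4); the bound follows from the closed graph theorem. The equation is invariant under dilations, so the same constants serve for every $\varrho$. Apply this to $v$ and to its first derivatives, and set $t=0$.
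\end{proof}

\noindent{\bf Splitting the flow.}
Let $R\ge1$. Consider the models with $E\le R^2$ that fit some sign vector with mean square error at most $1/4$. By translation invariance we may take $b_0=0$. Then $\|M_0\|,\|M_1\|\le CR$, and all data trajectories stay in a ball $\mathbb B$ of radius $CR$ about $0$. Since $|f(x_k)|\le3/2$ for some $k$, we also have $|b_1|\le CR^2$.

Split the flow into $n=\lceil R/c_0\rceil$ pieces of length at most a small constant $c_0$. The map $\psi$ of each piece is $2$-Lipschitz. Let $\bz$ be the control points at the start of the piece, and let $\varrho=\dist(x,\bz)>0$. The control points move with the flow, so the trajectory $x(t)$ stays at distance at least $\varrho/2$ from them.

By Lemma~\ref{lem:analytic} and Gronwall's inequality, a complex trajectory starting within $c_1\varrho$ of $x$ stays within $2c_1\varrho$ of $x(t)$, for a small constant $c_1$. Hence $\psi-\id$ is holomorphic and bounded by $C$ on the complex ball of radius $c_1\varrho$ about $x$.

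\medskip\noindent{\bf Encoding a piece.}
Let $\eta=e^{-C_2R}$, with $C_2$ large. Round the control points to grid points $\hat z_l$ within distance $\eta$, and record each $\psi(\hat z_l)$ to accuracy $\eta$. There are at most $e^{CN_SR}$ possible records. Each determines $\psi$ up to $C\eta$ within distance $2\eta$ of $\hat{\bz}$.

On the rest of $\mathbb B$ we have $\dist(x,\bz)\ge\frac12\dist(x,\hat{\bz})$. Cover this set by balls with centers $x$ in it and radii $c_2\dist(x,\hat{\bz})$, where $c_2$ is small. A bounded number of balls suffices for each control point and each dyadic range of distances. So $CN_SR$ balls suffice, and they can be chosen as a function of $\hat{\bz}$.

Rescale each ball to unit radius. By Cauchy's estimates, $\psi-\id$ is there within $\eta$ of a polynomial of degree $O(R)$ with bounded coefficients. Recording its $O(R^d)$ coefficients to accuracy $\eta^2$ leaves at most $e^{CR^{d+1}}$ possibilities. In total, a piece has at most $\exp(CN_SR^{d+2})$ possible codes. Two pieces with the same code differ by at most $C\eta$ on $\mathbb B$, where this last constant does not depend on $C_2$.

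\medskip\noindent{\bf Proof of Theorem~\ref{th:lower}.}
Encode all $n$ pieces, and round $M_0,M_1,b_1$ to accuracy $\eta$. This gives at most $\exp(C_3N_SR^{d+3})$ codes. The predictions of two models with the same code differ by at most $CR\,2^n\eta$ at every $x_k$. For large $C_2$ this is at most $1/10$.

Choose one model for each code. If some model fits a sign vector with mean square error at most $1/4$, its representative has mean square error at most $0.36$. The representative then has the wrong sign at no more than $0.36N$ points. By Hoeffding's inequality, a fixed representative does this for a fraction at most $e^{-2(0.14)^2N}\le e^{-N/30}$ of the sign vectors. The fraction that can be fitted with $E\le R^2$ is therefore at most
\[
\exp\big(C_3N_SR^{d+3}-N/30\big).
\]
Take $R=(N/(60C_3N_S))^{1/(d+3)}$. If $R\ge1$, this fraction is at most $e^{-N/60}$, and every other sign vector requires $E>R^2$. If $R<1$, the bound $E\ge R^2-1$ is trivial. \qed

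\end{document}
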